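# Calibrated Inclusion Probabilities in Sparse Regression without a Correct Variance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-posterior variable selection avoids a likelihood but relies on a correct variance function. We show that this requirement can be removed in sparse regression, and that the quasi-likelihood can be replaced by other losses, including the quantile loss. From a small pilot sample we construct one learning rate for each observation. The resulting vector of inclusion probabilities can be coupled to that of an exact Bayesian model, with mean squared distance $o(s)$, where $s$ is the order of the number of active predictors. Inclusion probabilities and reported numbers of false discoveries are therefore calibrated in aggregate. When the regularity constants are polylogarithmic, this holds for $s$ up to $\min(n,p)/\mathrm{polylog}(np)$. The guarantee is averaged over a truncated spike-and-slab prior and over its inclusion rate, which is known. It assumes a correct linear predictor, a smooth risk, scores with three moments and non-degenerate variances, and a design that is spread across observations. Nonlinear links also need bounded total signal and an upper bound on sparse eigenvalues. No minimum signal strength and no lower bound on eigenvalues is needed. The construction is not claimed to be computationally efficient.

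## 1 Introduction

Suppose that $n$ responses depend on an unknown small subset of $p$ predictors. A Bayesian analysis reports the probability that each predictor belongs to this subset. These probabilities matter most when signals are weak or predictors are nearly collinear, so that the subset cannot be recovered. Their value comes from calibration: on average over the prior, about 80% of the variables assigned probability 0.8 are active. Bayesian control of false discoveries rests on this property (Müller et al., 2004).

Calibration follows from Bayes' rule, and so depends on the likelihood. Generalised Bayesian inference replaces the likelihood by a loss (Bissiri et al., 2016), and the result is an exact conditional distribution only when the loss is a log-likelihood (McAlinn and Takanashi, 2026). Building on Agnoletto et al. (2025), Hadj-Amar and Jewson (2026) studied variable selection with the quasi-likelihood. For fixed $p$, and correct mean and variance functions, they showed that quasi-Bayes factors have the usual limiting behaviour. They identified the need for correct mean and variance functions as a limitation. They also asked whether other losses can be calibrated for variable selection, whether correct coverage is linked to calibrated selection, and what happens in high dimensions.

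Existing corrections for a wrong variance are of two kinds. The first tunes one learning rate (Grünwald and van Ommen, 2017; Lyddon et al., 2019; Syring and Martin, 2019). This matches the sampling covariance only if the score covariance is proportional to the Hessian (Luo and Cacicedo Germano, 2026). The second reshapes the posterior through a sandwich matrix or an empirical likelihood (Ribatet et al., 2012; Müller, 2013; Chib et al., 2018). These constructions need a nonsingular sample score covariance, which the full model lacks when $p>n$. High-dimensional theory has mainly addressed contraction and recovery of the true model (Atchadé and Bhattacharyya, 2018; Chakraborty et al., 2024). For example, the Bernstein–von Mises theorem of Li and Lu (2026) uses a correct likelihood, a minimum signal strength and $s^2\log p=o(n)$.

We address the three questions together, in the sparse setting and under the conditions summarised in the abstract and listed in Section A.2.

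1. If the information equality holds approximately on all small models, then for most hyperparameter values the generalised inclusion probabilities are close to exact Bayesian ones (Theorem 2). In fixed dimension, this equality is the condition for correct coverage.
2. Observation-specific learning rates that achieve the equality can be learned with no model for the variances, which are only assumed to lie between known bounds (Theorem 3). This is the main result. The variances are not estimated consistently, and in general cannot be.

Learned weights satisfy the equality only up to a relative error $\varepsilon$. This perturbs the log-posterior by about $\varepsilon s$, which may diverge, so an approximation in total variation is not available. We prove instead that spike-and-slab inclusion probabilities withstand perturbations of this size for most hyperparameter values (Theorem 1). In linear regression this last result holds for every design.

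Section 2 introduces weighted losses, and Section 3 gives the prior, the benchmark and the weights. Section 4 states the results and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Generalised Bayesian inference using weighted losses

### 2.1 Weighted losses and the information equality

Let $X\in\mathbb R^{n\times p}$ be a fixed design with rows $x_i$. Let $\beta^*$ be the true coefficient vector and $\eta_i^*=x_i^\top\beta^*$. Write $\ell_i(\eta)$ for minus the loss of observation $i$ at linear predictor $\eta$.

We assume that $E\ell_i(\eta)$ is maximised at $\eta_i^*$. There its curvature is $h_i\iota_i^2$ and the score has variance $v_i\iota_i^2$. Here $\iota_i=\iota(\eta_i^*)$ for a known positive function $\iota$, while the $2n$ numbers $h_i,v_i$ are unknown.

For a prior $\pi$ and weights $a_i\ge0$, the *weighted posterior* is
$$\tilde\Pi(d\beta)\propto\exp\Big\{\sum_{i=1}^n a_i\ell_i(x_i^\top\beta)\Big\}\,\pi(d\beta).\tag{1}$$
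Put $\gamma_j=\mathbb I(\beta_j\neq0)$, and let $\tilde\pi=E_{\tilde\Pi}\gamma$ be the vector of inclusion probabilities.

Products of vectors are taken coordinatewise. For $c\in\mathbb R^n$ and a maximal model size $K$, define
$$\mathcal I(c)=\sum_i c_i\iota_i^2x_ix_i^\top,\qquad \|c\|_{\mathcal I}=\sup\big\{|u^\top\mathcal I(c)u|:\ \|u\|_0\le2K,\ \|Xu\|\le1\big\}.$$
The weighted loss has expected Hessian $\mathcal I(ah)$ and score covariance $\mathcal I(a^2v)$. Equality of these matrices is the generalised information equality (Chernozhukov and Hong, 2003). The weights $a=h/v$ satisfy it, but they are unknown. We shall need it only approximately, and only in sparse directions.

### 2.2 Motivating examples

**Example 1 (Linear regression).** Let $\ell_i(\eta)=-(y_i-\eta)^2/2$ and $Ey_i=\eta_i^*$. Then $\iota\equiv1$, $h_i=1$ and $v_i=\mathrm{var}(y_i)$. The heteroscedasticity may have any form.

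**Example 2 (A wrong variance function).** Let $Ey_i=\mu(\eta_i^*)$ and $\ell_i(\eta)=\int^{\mu(\eta)}(y_i-u)/V(u)\,du$, where $V$ is only a working variance function. Then $\iota=\mu'/\sqrt{V\circ\mu}$, $h_i=1$ and $v_i=\mathrm{var}(y_i)/V(\mu(\eta_i^*))$. For instance, the Poisson loss may be applied to negative binomial counts with different unknown dispersions.

**Example 3 (Quantile regression).** Let $-\ell_i$ be the check loss at level $\alpha$. Suppose $y_i-\eta_i^*$ has $\alpha$-quantile zero and density $p_i$. Then $\iota\equiv1$, $h_i=p_i(0)$ and $v_i=\alpha(1-\alpha)$.

## 3 Model selection with the weighted posterior

One number $\Lambda\ge\max\{10,\log(np)\}$ bounds all regularity constants. We write $A\lesssim B$ if $A\le\Lambda^CB$ for an absolute constant $C$. An exponent $c$ is a positive absolute constant. The integer $s\ge1$ is the order of the model size, and
$$\rho=s/\min(n,p).$$

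### 3.1 Prior specification

Under $P_w$, the coefficients are independent with law $(1-w)\delta_0+wG$. The slab $G$ is a distribution on $[-M,M]\setminus\{0\}$, such as a truncated Gaussian. Our prior is $\pi_w=P_w(\cdot\mid\Theta)$, where $\Theta\subset[-M,M]^p$ is a Borel set of $K$-sparse vectors. The true $\beta^*$ is drawn from $\pi_w$, and (1) uses the same prior.

Let $N=\lceil e^{10\Lambda}\rceil$. Write $[\beta]$ for $\beta$ with each coordinate rounded away from zero to a multiple of $M/N$. Rounding preserves $\gamma$. Put $\mathcal B=\{[\beta]:\beta\in\Theta\}$.

### 3.2 The reference model

Fix a non-random $\omega\in[\Lambda^{-3},\Lambda^3]^n$ and $t>0$. The *reference model* is the fully specified Bayesian model
$$\beta^*\sim\pi_w,\qquad z_i=\sqrt{\omega_i}\,f(x_i^\top[\beta^*])+t^{-1/2}g_i.\tag{2}$$
If $\iota\equiv1$, then $f(\eta)=\eta$ and the $g_i$ are independent standard normal variables, so (2) is Gaussian linear regression with known variances. Otherwise the $g_i$ are independent white noises on $L^2(\mathbb R)$, and
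$$f(\eta)=\int_0^\eta\iota(x)k_x\,dx,\qquad k_x(y)=\sqrt2\,e^{x-y}\,\mathbb I(y>x).$$
Since $\langle k_x,k_{x'}\rangle=e^{-|x-x'|}$, observation $i$ has Fisher information $t\omega_i\iota(\eta)^2$ in both cases. The rounding in (2) is a convenience, and changes the model by $\lesssim n^{-3}$ in total variation.

Let $\Pi_z$ be the exact posterior in (2), and let $\pi^\circ=E_{\Pi_z}\gamma$.

### 3.3 Learning the weights

Put $\tau=\rho^{1/100}$, $\vartheta=\tau^3$ and $r_0=\min\{1/4,\tau^{c_0/2}\}$, where $c_0$ is the exponent in Theorem 2. Let $\bar\psi\in[\Lambda^{-2},\Lambda^2]$ be a known number with $v_i\le\bar\psi h_i$ for all $i$. Under our conditions $\bar\psi=\Lambda^2$ is always valid. Write $\|c\|_n^2=n^{-1}\sum_ic_i^2$.

*Tests.* For each set of at most $2K$ columns of $X$, take a minimal $1/n$-net of the unit sphere of their span. For each net point $\delta$ and each $b\in\mathcal B$, form the vector
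$$\phi_i=\Lambda^{-3}\iota(x_i^\top b)^2\min(n\delta_i^2,\Lambda).$$
Let $\Phi\subset[0,1]^n$ be the set of these vectors, and put $\|c\|_\Phi=\max_{\phi\in\Phi}|n^{-1}\sum_ic_i\phi_i|$.

*Dictionary.* A move replaces $\alpha\in\mathbb R^n$ by $\alpha\pm(\tau/\Lambda)\chi$, clipped to $[1/\bar\psi,\Lambda^2]$, where $\chi=\phi$ or $\chi=\alpha\phi/\Lambda^2$ for some $\phi\in\Phi$. Let $\mathcal A$ be the set reached from the constant vector $\Lambda^2$ in at most $\Lambda^6/\tau^2$ moves.

*Moments.* The information equality is quadratic in $a$. For random weights it is linear in $m=Ea$ and $q=Ea^2$, and this makes the problem convex. There are two versions, each with a set $\mathcal C$ of pairs $(m,q)$ and a discrepancy $D$:
$$\begin{aligned}
\text{envelope:}\quad&\mathcal C=\mathrm{conv}\{(\mathbf 1/\bar\psi,\ \alpha/\bar\psi):\alpha\in\mathcal A\},&D&=\|qv-mh\|_\Phi;\\
\text{adaptive:}\quad&\mathcal C=\mathrm{conv}\{(\alpha,\alpha^2):\alpha\in\mathcal A\},&D&=\|qv-mh\|_\Phi+\|mv-h\|_\Phi.
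\end{aligned}$$
In both, $m^2\le q\le\Lambda^2m$ on $\mathcal C$.

**Algorithm 1.**

1. Draw $t$ uniformly from $[1-2r_0,1-r_0]$. Put each observation in the pilot sample independently with probability $1-t$.
2. Let $\hat b$ maximise the pilot sum of $\ell_i(x_i^\top b)$ over $\mathcal B$, and put $\hat\eta=X\hat b$.
3. For pilot observations, let $d_i^\pm=\{\ell_i(\hat\eta_i\pm\vartheta)-\ell_i(\hat\eta_i)\}/\{\vartheta\iota(\hat\eta_i)\}$. With clipping to $[-\vartheta^{-2},\vartheta^{-2}]$, set
$$\hat v_i=\frac{\mathrm{clip}\{(d_i^+)^2\}}{1-t},\qquad \hat h_i=\frac1{1-t}\,\mathrm{clip}\Big\{-\frac{d_i^++d_i^-}{\vartheta\iota(\hat\eta_i)}\Big\}.$$
For all other observations set $\hat v_i=\hat h_i=0$.
4. Let $(\hat m,\hat q)$ minimise $\hat D+\tau\|m\|_n^2$ over $\mathcal C$, where $\hat D$ uses $(\hat h,\hat v)$ in place of $(h,v)$.
5. Set $a_i=0$ on the pilot sample. Elsewhere, independently, set $a_i=\hat q_i/\hat m_i$ with probability $\hat m_i^2/\hat q_i$, and $a_i=0$ otherwise.

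The dictionary adapts the boosting argument for multicalibration (Hébert-Johnson et al., 2018). Cragg (1983) and Young and Shah (2023) improve efficiency without a correct variance model. Our aim is different: the posterior itself should need no subsequent correction.

## 4 Theoretical guarantees

Condition A1 concerns the prior and the design. Its main requirement is that no $s$ observations carry much more than their share of any sparse linear combination of the columns. Condition A2 concerns the loss. Both are stated in Section A.2.

Below, $\mathrm{avg}$ denotes the uniform average over $(w,t)\in[s/p,2s/p]\times[1/2,1]$.

### 4.1 Stability of inclusion probabilities

In the reference model, define
$$\Omega_\kappa(z)=\sup\big\{\|E_Q\gamma-\pi^\circ\|^2:\ \mathrm{KL}(Q\|\Pi_z)\le\kappa\big\}.$$

**Theorem 1 (Stability).** Assume A1. For every $\theta\in[s/p,1]$,
$$\mathrm{avg}\ E\,\Omega_{\theta s}(z)\lesssim s\,\theta^c.$$
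If $\iota\equiv1$, the design condition A1.2 is not needed.

The divergence $\theta s$ may be large, so $Q$ may be almost singular to the posterior. Montanari (2008) and Barbier and Panchenko (2022) obtain concentration in Bayesian models by adding side information. Theorem 1 adds none. Its proof inserts synthetic signals into the data and uses their known positions to measure the accuracy of a forecast. The exchangeability behind this step is a discrete form of the identity of Mecke (1967). The use of a short hint follows the blowing-up method (Ahlswede et al., 1976; Marton, 1986).

### 4.2 From the information equality to inclusion probabilities

**Theorem 2.** Assume A1, and fix $\omega$ and $\varepsilon\in[\rho,1]$. There are an absolute constant $c_0\in(0,1]$ and a function $R(w,t)\ge0$, not depending on the losses, with $\mathrm{avg}\,R\lesssim\varepsilon^{c_0}$ and the following property.

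Let $\beta^*\sim\pi_w$ and let $a\in[0,\Lambda^2]^n$ be random. Suppose that, given $(\beta^*,a)$, the losses with $a_i>0$ satisfy A2. Suppose also that, with probability at least $1-\varepsilon$,
$$\|ah-t\omega\|_{\mathcal I}\le\varepsilon\quad\text{and}\quad\|a^2v-t\omega\|_{\mathcal I}\le\varepsilon.\tag{3}$$
Then the data can be coupled with a sample $z$ from (2), having the same $\beta^*$, so that
$$E\|\tilde\pi-\pi^\circ\|^2\le s\,R(w,t).$$
This remains true if any data-dependent function of $\beta$ bounded by $\varepsilon s$ is added to the exponent in (1).

The proof combines Theorem 1 with Lindeberg's method for log-partition functions (Chatterjee, 2006; Korada and Montanari, 2011).

### 4.3 Calibration without a variance function

**Theorem 3 (Main result).** Assume A1 and A2. Let $w$ be uniform on $[s/p,2s/p]$ and known, let $\beta^*\sim\pi_w$, and suppose $h$ does not depend on $(w,\beta^*)$. Compute (1) with the weights of Algorithm 1, in either of the following cases.

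(i) The envelope version is used. Here $v$ may depend on $\beta^*$ in any way.

(ii) The adaptive version is used, and $v$ does not depend on $(w,\beta^*)$.

Then there are a non-random $\omega$ and a coupling under which $(\beta^*,z)$ follows (2) given $(w,t)$, and
$$E\|\tilde\pi-\pi^\circ\|^2\lesssim s\,\rho^c.\tag{4}$$
In case (i), $\omega=h/\bar\psi$. In case (ii), for every $\beta^*\in\Theta$ and every model $\gamma$ with at most $2K$ linearly independent columns, the corresponding submatrices satisfy
$$\mathcal I_\gamma(\omega)\succeq(1-\Lambda^C\rho^c)\,\mathcal I_\gamma(h)\,\mathcal I_\gamma(v)^{-1}\,\mathcal I_\gamma(h).\tag{5}$$
If, in case (ii), $v=\psi h$ for an unknown scalar $\psi$, then one may take $\omega=h/\psi$.

When $\Lambda$ is polylogarithmic, (4) is $o(s)$ as soon as $\min(n,p)\ge s(\log np)^{C'}$ for a large enough $C'$.

Case (i) covers an entirely wrong variance function. Its price is that the benchmark has the largest permitted dispersion. Case (ii) covers arbitrary heteroscedasticity in Example 1, arbitrary observation-specific dispersions in Example 2, and arbitrary error densities in Example 3. By (5), its benchmark has essentially at least the sandwich information of the original loss, on all small models at once. If the working variance function happens to be right, the benchmark has the information corresponding to the true dispersion, apart from the factor $t\to1$.

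A selection rule is a map $d:[0,1]^p\to[0,1]^p$, which selects variable $j$ with probability $d_j(\tilde\pi)$.

**Corollary 1 (Calibration).** In the setting of Theorem 3, let $d$ be $L$-Lipschitz in the Euclidean norm, with $d(0)=0$. Then
$$E\,\Big|E\Big[\sum_jd_j(\tilde\pi)(1-\gamma_j^*)-\sum_jd_j(\tilde\pi)(1-\tilde\pi_j)\ \Big|\ w\Big]\Big|\lesssim L\,s\,\rho^c.$$

The first sum counts false discoveries, and the second is the count that the analyst reports. Smoothed thresholds are covered. So are smooth windows around a level such as $0.8$, which give calibration of the probabilities themselves.

## 5 Discussion

In the setting studied here, calibrated variable selection needs the information equality only in aggregate and only along sparse directions. The data can supply that much even when they cannot reveal the variances.

The results have limits. They are averaged over the prior and summed over variables, and they make no claim about an individual Bayes factor. The inclusion rate is known. The last sentence of Theorem 2 allows a small relative error in it, but we do not treat a Beta–Binomial prior. The exponents are far from optimised, so the bounds are not numerical guarantees at moderate $n$. Finally, Algorithm 1 searches exponentially large sets. Theorem 2 applies to any cheaper pilot construction that achieves (3), and finding one is the natural next problem.

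## Appendix A. Proofs of theoretical results

### A.1 Notation and standard facts

Like $\lesssim$, the symbol $O(\cdot)$ hides powers of $\Lambda$. Each theorem is trivial if its parameter $\theta$, $\varepsilon$ or $\rho$ exceeds $\Lambda^{-C_0}$. We therefore assume the parameter is below this value, for a large absolute constant $C_0$, and call it *small*.

All inclusion vectors lie in $\mathcal K=\{x\in[0,1]^p:\|x\|_1\le K\}$, whose diameter is at most $2\sqrt K$. Also $\log|\mathcal B|\lesssim s$ and $\log|\Phi|\lesssim s$.

Write $b^*=[\beta^*]$ and $F(b)=(\sqrt{\omega_i}f(x_i^\top b))_{i\le n}$. We project each $z_i$ onto the span of all $f(x_j^\top b)$, where $j\le n$ and $b$ has entries in $(M/N)\mathbb Z\cap[-5M,5M]$. This projection is sufficient, so all Gaussian vectors below are finite-dimensional. We write $\mathcal N(0,\psi)$ for the centred Gaussian law with covariance $\psi$ times the identity.

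Besides Hoeffding's and Bernstein's inequalities, we use four facts.

**(F1)** $E_QW\le\mathrm{KL}(Q\|P)+\log E_Pe^W$, with equality when $dQ/dP\propto e^W$.

**(F2)** A law $Q$ can be coupled to $\mathcal N(0,\psi)$ with mean squared distance at most $2\psi\,\mathrm{KL}(Q\|\mathcal N(0,\psi))$ (Talagrand, 1996).

**(F3)** Suppose the means of two Gaussian vectors $W,W'$ differ entrywise by at most $d_1$, and their covariances by at most $d_2$. Then $|E\log\int e^Wd\nu-E\log\int e^{W'}d\nu|\le d_1+d_2$ for any nonzero finite measure $\nu$ on the index set. This is Gaussian interpolation, as in Chatterjee (2005).

**(F4)** For independent centred vectors $W_i$ indexed by $\mathcal B$, symmetrisation gives
$$E\max_b\Big|\sum_iW_i(b)\Big|\le2\sqrt{2\log(2|\mathcal B|)}\ E\max_b\Big(\sum_iW_i(b)^2\Big)^{1/2}.$$

### A.2 Regularity conditions

**Assumption A1 (Prior and design).**

- **A1.1.** $s\le\min(n,p/6)$, $s\le K\le\Lambda s$, $|x_{ij}|\le\Lambda$ and $M\le e^\Lambda$. Also $P_w(\Theta)\ge1/2$ for all $w\in[s/(2p),3s/p]$.
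- **A1.2.** For every $2K$-sparse $u$ and every set $I$ of at most $s$ observations, $\|(Xu)_I\|^2\le\Lambda(s/n)\|Xu\|^2$.
- **A1.3.** Either $\iota\equiv1$, or all of the following hold:
  - $\iota:\mathbb R\to[1/\Lambda,\Lambda]$ has two derivatives bounded by $\Lambda$;
  - $G$ is symmetric, $sM^2\le\Lambda$, and $\|X\beta\|_\infty\le\Lambda$ on $\Theta$;
  - $\|Xu\|^2\le\Lambda n\|u\|^2$ for every $2K$-sparse $u$.

**Assumption A2 (Loss).** Given $\beta^*$, the functions $\ell_i$ are independent. Write
$$\ell_i(\eta_i^*+\Delta)-\ell_i(\eta_i^*)=U_i(\Delta)-B_i(\Delta),$$
with $U_i$ centred and $B_i$ non-random. Let $\mathcal D$ be an interval containing all points within distance 2 of any $x_i^\top\beta$, $\beta\in\Theta$. There are $h_i,v_i\in[1/\Lambda,\Lambda]$ such that, whenever $\eta_i^*+\Delta$ and $\eta_i^*+\Delta'$ lie in $\mathcal D$:

- **A2.1.** $|U_i(\Delta)-U_i(\Delta')|\le Y_i|\Delta-\Delta'|$, where $EY_i^3\le\Lambda$.
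- **A2.2.** $B_i(\Delta)\ge\Delta^2/\Lambda$, $\ |B_i'(\Delta)|\le\Lambda|\Delta|$ and $|B_i(\Delta)-h_i\iota_i^2\Delta^2/2|\le\Lambda|\Delta|^3$.
- **A2.3.** $|EU_i(\Delta)U_i(\Delta')-v_i\iota_i^2\Delta\Delta'|\le\Lambda(|\Delta|+|\Delta'|)^3$.

Condition A1.2 is a sparse form of the well-spread condition of d'Orsi et al. (2021). It depends only on column spans, so it allows exact collinearity. It holds with high probability for independent centred Gaussian rows with any common covariance, provided $n\ge CK\log(np)$ and $\Lambda\ge C(K/s)\log(np)$. Indeed, each span is that of a standard Gaussian matrix with at most $2K$ columns. By a union bound, all these matrices have smallest singular value at least $\sqrt n/2$, and all their $s$-row submatrices have norm at most $C\sqrt{K\log(np)}$.

In Examples 1 and 2, $U_i(\Delta)=(y_i-Ey_i)\int_{\eta_i^*}^{\eta_i^*+\Delta}\mu'/(V\circ\mu)$. Taylor expansion gives A2 if the responses have bounded third central moments and variances bounded below, and $\mu'$ and $V\circ\mu$ are bounded below with bounded $C^2$ norms on $\mathcal D$. For the log link, $\Lambda$ grows exponentially with the range of the predictor.

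In Example 3, let $F_i$ be the error distribution function. Then $B_i'(\Delta)=F_i(\Delta)-\alpha$, one may take $Y_i=1$, and
$$EU_i(\Delta)U_i(\Delta')=\int_0^\Delta\!\!\int_0^{\Delta'}\{F_i(x\wedge x')-F_i(x)F_i(x')\}\,dx'\,dx.$$
So A2 holds if $\mathcal D$ is bounded and the densities are bounded, Lipschitz and bounded below at zero. No moments are needed.

### A.3 Preliminary results

**Lemma A.1 (Shifts).** Assume A1.3. There are linear maps $T_u$ with $f(\eta+u)=f(u)+T_uf(\eta)$ for all $\eta$, and $\|T_u\|\le1+O(|u|)$. If $\iota\equiv1$, then $T_u=1$.

*Proof.* The case $\iota\equiv1$ is immediate. Otherwise let $r(x)=\iota(x+u)/\iota(x)$, so that $\|r-1\|_\infty+\|r'\|_\infty\lesssim|u|$. Consider the operator
$$\varphi\mapsto r(y)\varphi(y)-\int_{-\infty}^ye^{y'-y}r'(y')\varphi(y')\,dy'.$$
Its norm is at most $\|r\|_\infty+\|r'\|_\infty$ by Young's inequality. Direct integration shows that it maps $k_x$ to $r(x)k_x$. Following it by translation through $u$ gives $T_u\{\iota(x)k_x\}=\iota(x+u)k_{x+u}$. Integrate over $x$ from $0$ to $\eta$. ∎

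We compress $T_u$ to the finite-dimensional space of Section A.1. The identity survives whenever its three values of $f$ lie in that space, as they do below.

**Lemma A.2 (Sparse coupling).** Let $\bar P_w$ be the law of $[\beta]$ under $P_w$, where $w\le3s/p$. If $A$ is a law on $\mathcal B$ with $\mathrm{KL}(A\|\bar P_w)\le\theta s$, then $b\sim A$ and $b^0\sim\bar P_w$ can be coupled with $E\|b-b^0\|_0\lesssim s\sqrt\theta$.

*Proof.* We use Marton's sequential coupling. Let $A_j$ be the law of $b_j$ given the earlier coordinates. Couple it maximally with the marginal $P_j$ of $\bar P_w$. By Cauchy–Schwarz and $\sum(\sqrt{A_j}-\sqrt{P_j})^2\le\mathrm{KL}(A_j\|P_j)$, the probability of disagreement is at most
$$\sum_{x\ne0}|A_j(x)-P_j(x)|\le\big[2\,\mathrm{KL}(A_j\|P_j)\{A_j(b_j\ne0)+w\}\big]^{1/2}.$$
Sum over $j$ and take expectations. Cauchy–Schwarz and the chain rule give the bound $\{2\theta s(K+pw)\}^{1/2}$. ∎

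Now fix $\beta^*$ and $a\in[0,\Lambda^2]^n$. For $b\in\mathcal B$ put
$$\Delta=X(b-b^*),\qquad L(b)=\sum_ia_i\{U_i(\Delta_i)-B_i(\Delta_i)\}.$$
Split $\Delta=\Delta^\sharp+\Delta^\flat$, where $\Delta^\sharp$ keeps the $s$ coordinates of largest absolute value. By A1.2,
$$\|\Delta^\sharp\|^2\le\Lambda(s/n)\|\Delta\|^2,\qquad\|\Delta^\flat\|_\infty^2\le\Lambda\|\Delta\|^2/n.\tag{6}$$
Let $Z$ be the maximum of $|\sum_ia_iU_i(\Delta_i)|/\|\Delta\|$ over $b\in\mathcal B$ with $\Delta\neq0$. Define $Z^\sharp$ in the same way, with $\Delta^\sharp$ in the numerator.

**Lemma A.3 (Noise and rounding).** Assume A1 and A2. Then $EZ^\sharp\lesssim\sqrt s\rho^{1/6}$ and $EZ\lesssim\sqrt s$. Moreover,
$$E\sup_{\beta\in\Theta\cup\mathcal B}\Big|\sum_ia_i\{\ell_i(x_i^\top\beta)-\ell_i(\eta_i^*)\}-L([\beta])\Big|\lesssim n^{-3}.$$

*Proof.* By Hölder's inequality, the numerator of $Z^\sharp$ is $\lesssim\|Y\|_3\,s^{1/6}\|\Delta^\sharp\|$. Hence (6) gives
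$$EZ^\sharp\lesssim n^{1/3}s^{1/6}(s/n)^{1/2}=\sqrt s\,(s/n)^{1/6}.$$
By (F4) and (6), the remaining coordinates contribute $\lesssim\sqrt s\,E\|Y\|_n\lesssim\sqrt s$ to $EZ$.

Rounding moves each linear predictor by at most $p\Lambda M/N\le e^{-7\Lambda}$, and all predictors are bounded by $e^{3\Lambda}$. By A2.1 and A2.2, the last expectation is $\lesssim ne^{-4\Lambda}\le n^{-3}$. ∎

### A.4 Proof of Theorem 1

Let $P_{w,t}$ be the law of $(b,z)$ when $b\sim\bar P_w$ and $z=F(b)+t^{-1/2}g$. Let $\mathcal N_\theta(w,t)$ be the convex set of laws $A$ with $b\in\mathcal B$ almost surely and $\mathrm{KL}(A\|P_{w,t})\le\theta s$. Define
$$S(A)=E_A\|E_A[\gamma\mid z]\|^2=\sup_\chi E_A\big[2\langle\chi,\gamma\rangle-\|\chi\|^2\big]\in[0,K].\tag{7}$$
The supremum is over all forecasts $\chi$ computed from $z$ and independent randomness.

**Lemma A.4 (Comparison).** Let $\theta\ge\max(1/s,s/p)$ be small. Put $\delta=\theta^{1/25}$ and $\zeta=\theta^{1/200}$. Suppose $w_0$ and $w_1=w_0+\delta s/p$ lie in $[s/(2p),3s/p]$, and $t_0$ and $t_1=t_0-\zeta$ lie in $[1/4,2]$. Under the conditions of Theorem 1, if $A_0\in\mathcal N_\theta(w_0,t_0)$ and $A_1\in\mathcal N_\theta(w_1,t_1)$, then
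$$S(A_1)\le S(A_0)+O(\delta s).$$

*Proof.* We convert data from $A_0$ into data from $A_1$ with the help of a short hint. We then show that the hint can be dispensed with.

Put $\psi_0=1/t_0$, $\psi_1=1/t_1$ and $\psi=(\psi_0+\psi_1)/2$. Then $\psi/\psi_0\ge1+\zeta/4$ and $\psi_1-\psi\ge\zeta/8$. Define $w'$ by $1-w_1=(1-w_0)(1-w')$, so that $w'$ is of order $\delta s/p$.

*Step 1: a simulation kernel.* A hint is a pair $(e,I)$ of one of two forms. In the first, $e$ has at most $s\theta^{1/4}$ nonzero entries, all in $(M/N)\mathbb Z\cap[-3M,3M]$, and $I$ is a set of at most $s\theta^{1/5}$ observations. The second is the null hint $(0,\{1,\dots,n\})$. The logarithm of the number of hints is $\lesssim s\theta^{1/5}$.

Draw $(b,z)\sim P_{w_0,t_0}$. Independently, draw synthetic signals $b'\sim\bar P_{w'}$ and a uniform hint. Put $u=X(b'+e)$. Call $(b',e,I)$ *admissible* if $\|T_{u_i}\|^2\le1+\zeta/4$ for all $i\notin I$.

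Let $T$ be block diagonal with blocks $T_{u_i}\mathbb I(i\notin I)$, and let $o_i=\sqrt{\omega_i}f(u_i)\mathbb I(i\notin I)$. In the admissible case, set
$$z'=o+Tz+\xi+\xi',\qquad\xi\sim\mathcal N(0,\psi-\psi_0TT^\top),\quad\xi'\sim\mathcal N(0,\psi_1-\psi),\tag{8}$$
with independent noises. Otherwise set $z'=0$. Call the resulting joint law $\mathsf R$.

Let $F_I$ be $F$ with the blocks in $I$ set to zero. By Lemma A.1, given $(b,b',e,I)$ in the admissible case,
$$z'\sim F_I(b+b'+e)+\mathcal N(0,\psi_1).\tag{9}$$

*Step 2: coupling the coefficients.* We construct a second law $\mathsf J$. Couple $b\sim A_0$ to $b^0\sim\bar P_{w_0}$ by Lemma A.2. Draw $b'\sim\bar P_{w'}$ independently. Let $b^1_j=b^0_j$ if $b^0_j\ne0$, and $b^1_j=b'_j$ otherwise, so that $b^1\sim\bar P_{w_1}$. Couple $b^1$ to $\tilde b\sim A_1$ by Lemma A.2.

Put $e=\tilde b-b-b'$. A coordinate of $e$ is nonzero only if one of the two couplings disagrees there, or both $b_j^0$ and $b_j'$ are nonzero. Hence $E\|e\|_0\lesssim s\sqrt\theta$. Writing $\gamma,\gamma',\tilde\gamma$ for the indicators of $b,b',\tilde b$, we also have $E\|\gamma-\tilde\gamma\|_1\lesssim\delta s$.

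If $\iota\equiv1$, let $\mathcal G$ be the event $\|e\|_0\le s\theta^{1/4}$, and take $I=\emptyset$.

Otherwise, require in addition that $\|Xb'\|_\infty\le\zeta^2/2$ on $\mathcal G$, and take $I=\{i:|x_i^\top e|>\zeta^2/2\}$. Each $x_i^\top b'$ is a centred sum, with variance $\lesssim\delta=\zeta^8$ and terms $\lesssim s^{-1/2}\le\sqrt\theta$. By Bernstein's inequality and a union bound, the added requirement fails with probability at most $\theta$. On $\mathcal G$, conditions A1.2 and A1.3 give
$$\min(|I|,s)\,\zeta^4/4\le\Lambda(s/n)\|Xe\|^2\lesssim\|e\|_0\le s\theta^{1/4}.$$
Since $\theta$ is small, $|I|\le s\theta^{1/5}$.

In both cases $\mathsf J(\mathcal G^c)\lesssim\theta^{1/4}$. On $\mathcal G$ the pair $(e,I)$ is an admissible hint, and $\|F(\tilde b)-F_I(\tilde b)\|^2\lesssim s\theta^{1/5}$. Off $\mathcal G$, replace $(e,I)$ by the null hint.

*Step 3: coupling the noise.* Under $P_{w_1,t_1}$, write the noise as $n_1+n_2$, with independent parts $\mathcal N(0,\psi)$ and $\mathcal N(0,\psi_1-\psi)$. Extend $A_1$ to $(\tilde b,n_1,n_2)$ using the same density. This leaves its divergence unchanged.

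Condition on all variables of Step 2, and make the following draws in order.

- Draw $n_0$ from the noise law of $A_0$ given $b$, optimally coupled to $g_0\sim\mathcal N(0,\psi_0)$. Put $z=F(b)+n_0$.
- Draw $\xi$ independently as in (8). Then $g_1=Tg_0+\xi\sim\mathcal N(0,\psi)$.
- Draw $n_1$ from its law under $A_1$ given $\tilde b$, optimally coupled to $g_1$.
- Draw $n_2$ from its law under $A_1$ given $(\tilde b,n_1)$. Put $\tilde z=F(\tilde b)+n_1+n_2$.

Then $(b,z)\sim A_0$, independently of $b'$, and $(\tilde b,\tilde z)\sim A_1$. By (F2) and the chain rule, $E\|n_0-g_0\|^2+E\|n_1-g_1\|^2\lesssim\theta s$.

Off $\mathcal G$, generate $z'$ by (8) with a fresh $\xi'$. On $\mathcal G$, set $z'=\tilde z$. There $o+Tz=F_I(\tilde b)+Tn_0$, so the equation in (8) holds with $\xi'=n_2+r$, where
$$r=F(\tilde b)-F_I(\tilde b)+(n_1-g_1)+T(g_0-n_0).$$
The vector $r$ is determined before $n_2$ is drawn, and $E[\|r\|^2;\mathcal G]\lesssim s\theta^{1/5}$.

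Suppose a law has divergence $\kappa$ from $\mathcal N(0,\sigma^2)$. By (F2) its mean has squared norm at most $2\sigma^2\kappa$. Its translate by $r$ therefore has divergence at most $2\kappa+\|r\|^2/\sigma^2$.

Now apply the chain rule to $(b,z)$, $b'$, the hint, $\xi$ and $\xi'$, in that order. The terms for $b'$ and $\xi$ vanish. The hint costs at most the logarithm of the number of hints. For $\xi'$, convexity allows us to condition on all earlier draws. For the law of $(b,z,b',e,I,z')$ we obtain
$$H:=\mathrm{KL}(\mathsf J\|\mathsf R)\lesssim\theta s+s\theta^{1/5}+s\theta^{1/5}/\zeta\lesssim s\theta^{39/200}.$$

*Step 4: dispensing with the hint.* Define $\mathsf J'$ as follows. Draw $(b,z)\sim A_0$. Then draw $(b',e,I,z')$ from its conditional law under $\mathsf J$ given $z$ alone. The kernel of Step 1 depends on $(b,z)$ only through $z$. Convexity therefore gives $\mathrm{KL}(\mathsf J'\|\mathsf R)\le H$. The pair $(b',z')$ has the same law under $\mathsf J$ and $\mathsf J'$. Under both, $b'$ is independent of $b$.

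Let $\chi(\cdot)\in\mathcal K$ be the conditional mean of the indicators given the data under $A_1$. Put
$$\nu=\frac{w'(1-w_0)}{w'(1-w_0)+w_0(1-w')},\qquad W=\sum_{j\in\mathcal S}\chi_j(z')(\gamma_j'-\nu),$$
where $\mathcal S=\{j:\gamma_j+\gamma'_j=1\}$. The number $\nu$ is of order $\delta$.

Modify $\mathsf R$ so that (9) also holds in the inadmissible case. Under the modified law, condition on $(\gamma+\gamma',b+b',e,I,z')$. The labels $\gamma_j'$, $j\in\mathcal S$, are then independent Bernoulli($\nu$), because real and synthetic signals have the same slab. By Hoeffding's lemma, for every real $x$,
$$E_{\mathsf R}\big[\exp(xW-x^2|\mathcal S|/8);\ \text{admissible}\big]\le1.$$
Both $\mathsf J$ and $\mathsf J'$ are supported on the admissible case, and under both $E|\mathcal S|\lesssim s$. Applying (F1) and optimising over $x$ gives $|EW|\lesssim\sqrt{Hs}$ under both laws.

Checking the four values of $(\gamma_j,\gamma_j')$ gives the identity
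$$\nu\langle\chi(z'),\gamma\rangle=(1-\nu)\langle\chi(z'),\gamma'\rangle-W-(1-2\nu)\sum_j\chi_j(z')\gamma_j\gamma_j'.$$
The first term on the right has the same mean under $\mathsf J$ and $\mathsf J'$. The last sum has mean at most $Kw'\lesssim\delta\theta s$. Therefore
$$\big|E_{\mathsf J}\langle\chi(z'),\gamma\rangle-E_{\mathsf J'}\langle\chi(z'),\gamma\rangle\big|\lesssim\sqrt{Hs}/\delta+\theta s\lesssim\delta s.$$

Under $\mathsf J'$, the forecast $\chi(z')$ is allowed in (7). Hence
$$S(A_0)\ge E_{\mathsf J}\big[2\langle\chi(z'),\gamma\rangle-\|\chi(z')\|^2\big]-O(\delta s).$$
Replacing $(\gamma,z')$ by $(\tilde\gamma,\tilde z)$ turns this expectation into $S(A_1)$. The replacement costs $O(E\|\gamma-\tilde\gamma\|_1+K\,\mathsf J(\mathcal G^c))=O(\delta s)$. ∎

*Proof of Theorem 1.* If $s\le\theta^{-1/2}$, Pinsker's inequality gives $\Omega_{\theta s}\le2K\theta s\le2K\sqrt\theta$.

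Otherwise put $\theta'=2\sqrt\theta$. Then $\theta'\ge\max(1/s,s/p)$ and $\theta s+\log2\le\theta's$. Let $A=A_{w,t}$ be the law of $(b^*,z)$ in (2). Its density with respect to $P_{w,t}$ is at most 2.

In the definition of $\Omega_{\theta s}(z)$ it suffices to consider laws of $[\beta]$. These form a compact set, so we may choose a measurable maximiser $Q_z$. Let $A'$ have the same $z$-marginal as $A$ and conditional law $Q_z$. Then $A$, $A'$ and $A''=(A+A')/2$ all belong to $\mathcal N_{\theta'}(w,t)$. The parallelogram identity gives
$$\tfrac12E\,\Omega_{\theta s}(z)=S(A)+S(A')-2S(A'').$$

Write $S_0(w,t)=S(A_{w,t})$, and define $\delta,\zeta$ from $\theta'$. Three applications of Lemma A.4 bound the right side by
$$2S_0(w-\delta s/p,\ t+\zeta)-2S_0(w+\delta s/p,\ t-\zeta)+O(\delta s).$$
On averaging, the two translates cancel outside boundary strips of relative area $O(\delta+\zeta)$. Since $0\le S_0\le K$, the average is $\lesssim s\zeta$. ∎

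### A.5 Proof of Theorem 2

Let $p_w$ be the prior mass function of $[\beta]$. Condition on a pair $(\beta^*,a)$ for which (3) holds and $p_w(b^*)\ge\varepsilon/|\mathcal B|$. The excluded pairs have probability at most $2\varepsilon$. Since $\varepsilon\ge1/n$, we have $-\log p_w(b^*)\lesssim s$. Put
$$k=\lceil\varepsilon^{-1/100}\rceil,\qquad\lambda=s\varepsilon^{1/10},\qquad\mathcal B_0=\{b\in\mathcal B:\|\Delta\|^2\le sk\}.$$

*Step 1: localisation.* By Lemma A.3, the weighted posterior of $[\beta]$ is proportional to $p_we^{L+r}$, where $E\max_b|r(b)|\lesssim\varepsilon s$. The term $r$ also absorbs the perturbation allowed in the theorem. The reference posterior is proportional to $p_we^{L^\circ}$, where
$$L^\circ(b)=\sqrt t\,\langle g,F(b)-F(b^*)\rangle-\tfrac t2\|F(b)-F(b^*)\|^2.$$

By A2.2 and (3), $L(b)\le Z\|\Delta\|-\Lambda^{-C}\|\Delta\|^2$. By A1.3, the norms $\|F(b)-F(b^*)\|$ and $\|\Delta\|$ agree up to powers of $\Lambda$. So $L^\circ$ obeys the same bound, with $Z$ replaced by a Gaussian maximum whose mean is $\lesssim\sqrt s$. Both $L$ and $L^\circ$ vanish at $b^*$.

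Apply Markov's inequality to these maxima and to $\max|r|$. Outside an event of probability $O(k^{-1/2})$, each posterior gives $\mathcal B\setminus\mathcal B_0$ mass at most
$$\exp(\Lambda^Cs-\Lambda^{-C}sk)\le\varepsilon.\tag{10}$$

*Step 2: comparison of exponential moments.* Let $\Psi:\mathcal K\to[0,1]$ be $1/(2\sqrt K)$-Lipschitz. For a random function $H$ on $\mathcal B_0$, let $\langle\cdot\rangle_H$ average over $k$ independent draws $b^1,\dots,b^k$ from the law proportional to $p_we^H$ on $\mathcal B_0$. Let $\bar\gamma$ be the mean of their indicator vectors, and put
$$\mathcal F(H)=E\log\langle e^{\lambda\Psi(\bar\gamma)}\rangle_H.$$
We claim that
$$|\mathcal F(L+r)-\mathcal F(L^\circ)|\lesssim k^{9/2}s\,\varepsilon^{1/6}\lesssim\lambda\,\varepsilon^{1/200}.\tag{11}$$

The quantity $\mathcal F(H)$ is a difference of two terms of the form $E\log\int\exp\{\sum_lH(b^l)\}\,d\nu$, each with a non-random measure $\nu$ on $\mathcal B_0^k$. We change $H$ in three stages and bound the effect on each term. By (6), on $\mathcal B_0$,
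$$\|\Delta^\flat\|_\infty\le\alpha:=(\Lambda sk/n)^{1/2},\qquad n\alpha^3\lesssim sk^{3/2}\rho^{1/2}.$$

First, delete $r$ and replace $U_i(\Delta_i)$ by $U_i(\Delta_i^\flat)$. By Lemma A.3 this costs $\lesssim k\varepsilon s+k^{3/2}s\rho^{1/6}$.

Second, for one $i$ at a time, replace $U_i(\Delta_i^\flat)$ by $\sqrt{v_i}\,\iota_i\,g_i'\,\Delta_i^\flat$, where the $g_i'$ are independent standard normal variables. For any probability measure $\nu$ and bounded function $W$, Taylor's theorem gives
$$\log\int e^Wd\nu=\int W\,d\nu+\tfrac12\mathrm{var}_\nu(W)+O(\|W\|_\infty^3).$$
Take $W$ to be the contribution of observation $i$ to the random part of the exponent. Let $\nu$ incorporate all other terms, so that it is independent of $W$. Both versions of $W$ are centred. By A2.3 their covariances differ by $O(k^2\alpha^3)$, and for both $E\|W\|_\infty^3\lesssim k^3\alpha^3$. The total cost is $\lesssim k^3n\alpha^3$.

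Third, compare the resulting Gaussian process with $L^\circ$. Take $b,b'\in\mathcal B_0$, with vectors $\Delta,\Delta'$. Call a coordinate large if it is among the $s$ largest of either vector. By A1.2, large coordinates contribute $O(\rho sk)$ to each mean and covariance below. On the other coordinates, use A2.2 and the expansion
$$\langle f(\eta+x)-f(\eta),f(\eta+x')-f(\eta)\rangle=\iota(\eta)^2xx'+O((|x|+|x'|)^3).$$
Here $\eta=x_i^\top b^*$, which is within $e^{-7\Lambda}$ of $\eta_i^*$. Apply (3) to $b-b^*$, $b'-b^*$ and $b-b'$, and polarise. Up to errors $O(\varepsilon sk+n\alpha^3)$, both processes have
$$\text{mean}\ \ -\tfrac t2\sum_i\omega_i\iota_i^2\Delta_i^2,\qquad\text{covariance}\ \ t\sum_i\omega_i\iota_i^2\Delta_i\Delta_i'.$$
By (F3) this stage costs $\lesssim k^2(\varepsilon sk+n\alpha^3)$. Adding the three costs proves (11).

*Step 3: using stability.* Fix $z$ for which (10) holds for the reference posterior. Let $Q$ be the law $\langle\cdot\rangle_{L^\circ}$ tilted by $e^{\lambda\Psi(\bar\gamma)}$. By (F1) and $0\le\Psi\le1$, its divergence from $\langle\cdot\rangle_{L^\circ}$ is at most $\lambda$, and
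$$\log\langle e^{\lambda\Psi(\bar\gamma)}\rangle_{L^\circ}\le\lambda E_Q\Psi(\bar\gamma).$$

Let $Q_l$ be the conditional law of $b^l$ given the earlier draws under $Q$. Let $\kappa_l$ be its divergence from the reference posterior restricted to $\mathcal B_0$. The chain rule gives $\sum_lE_Q\kappa_l\le\lambda$, and so $\sum_lQ(\kappa_l>\lambda)\le1$.

If $\kappa_l\le\lambda$, then (10) shows that $Q_l$ has divergence at most $\lambda+2\varepsilon\le2\lambda$ from the unrestricted posterior. In that case $\|E_{Q_l}\gamma-\pi^\circ\|^2\le\Omega_{2\lambda}(z)$. The vectors $\gamma^l-E_{Q_l}\gamma$ are martingale differences, each with mean squared norm at most $K$. Hence
$$E_Q\|\bar\gamma-\pi^\circ\|\le\sqrt{K/k}+\Omega_{2\lambda}(z)^{1/2}+2\sqrt K/k.\tag{12}$$

*Step 4: conclusion.* Under $\langle\cdot\rangle_{L+r}$, the expected distance of $\bar\gamma$ from its mean is at most $\sqrt{K/k}$. Use Step 1 and Jensen's inequality, and then (11) and (12). This gives
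$$E\Psi(\tilde\pi)\le\frac{\mathcal F(L+r)}\lambda+O(k^{-1/2})\le E\Psi(\pi^\circ)+O\big(\varepsilon^{1/200}+E\{\Omega_{2\lambda}(z)/s\}^{1/2}\big).$$

Every $1/(2\sqrt K)$-Lipschitz function on $\mathcal K$ takes values in $[0,1]$ after adding a constant. Kantorovich–Rubinstein duality therefore gives a coupling, conditional on $(\beta^*,a)$, for which $E\|\tilde\pi-\pi^\circ\|$ is at most $2\sqrt K$ times the error term. Extend it to the data and to $z$ through their conditional laws. For the excluded pairs $(\beta^*,a)$, use the independent coupling.

Given $(\beta^*,a)$, the law of $z$ is always that of (2), so $(\beta^*,z)$ follows the reference model. Finally, use $\|\tilde\pi-\pi^\circ\|^2\le2\sqrt K\|\tilde\pi-\pi^\circ\|$ and integrate over $(\beta^*,a)$. The conclusion holds with
$$R(w,t)=\Lambda^C\big[\varepsilon^{1/200}+\{E\,\Omega_{2\lambda}(z)/s\}^{1/2}\big].$$
Theorem 1, with $\theta=2\varepsilon^{1/10}$, bounds the average of $R$. ∎

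### A.6 Proof of Theorem 3

Condition on $(w,\beta^*,t)$. Since $\rho$ is small, $1-t\ge r_0\ge\tau$. Recall that $\sqrt\rho=\tau^{50}$.

*Step 1: the tests suffice.* If $\|c\|_\infty\lesssim1$, then
$$\|c\|_{\mathcal I}\lesssim\|c\|_\Phi+\rho.\tag{13}$$
To see this, replace a unit vector $Xu$ by a nearest net point $\delta$, and $\beta^*$ by $b^*$. This costs $O(1/n)$. By A1.2, at most $s$ coordinates have $n\delta_i^2>\Lambda$, and their squares sum to at most $\Lambda\rho$. So the truncation in the definition of $\phi$ costs $O(\rho)$.

*Step 2: the dictionary contains valid weights.* Consider the potential
$$\frac1{2n}\sum_iv_i(\alpha_i-h_i/v_i)^2,$$
which is initially at most $\Lambda^5/2$. Suppose an allowed direction $\chi$ has $|n^{-1}\sum_i(\alpha_iv_i-h_i)\chi_i|>\tau$. Since $\chi\in[0,1]^n$ and $v_i\le\Lambda$, one of the two moves along $\chi$ lowers the potential by at least $\tau^2/(2\Lambda)$. Clipping cannot raise it, because $h_i/v_i\in[1/\bar\psi,\Lambda^2]$.

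The process therefore stops within $\Lambda^6/\tau^2$ moves, at some $\alpha\in\mathcal A$ with
$$\|\alpha v-h\|_\Phi\le\tau,\qquad\|\alpha^2v-\alpha h\|_\Phi\le\Lambda^2\tau.$$
In either version, $\Gamma=D+\tau\|m\|_n^2$ thus has minimum $\lesssim\tau$ on $\mathcal C$. Let $(m^*,q^*)$ attain it. Since $D$ is convex,
$$\Gamma(m,q)-\Gamma(m^*,q^*)\ge\tau\|m-m^*\|_n^2\quad\text{on }\mathcal C.\tag{14}$$

Put $\omega=m^*h\in[\Lambda^{-3},\Lambda^3]^n$. In case (i), $\omega=h/\bar\psi$. In case (ii), $m^*$ is unique, and neither $\Gamma$ nor $\mathcal C$ depends on $(w,\beta^*,t)$. So $\omega$ is non-random in both cases.

*Step 3: the pilot fit.* Each bound in Steps 3–5 holds outside an event of probability $O(\tau)$.

Let $\mathbf 1_P$ be the indicator vector of the pilot sample. Hoeffding's inequality and (13) give $\|\mathbf 1_P-(1-t)\mathbf 1\|_{\mathcal I}\lesssim\sqrt\rho$. With weights $\mathbf 1_P$, condition A2.2 then yields
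$$L(b)\le Z\|\Delta\|-\Lambda^{-C}\tau\|\Delta\|^2.$$
By Lemma A.3 and Markov's inequality, $Z\lesssim\sqrt s/\tau$ and the rounding error is $O(1)$. Since $\hat b$ is a maximiser, $L(\hat b)\ge-O(1)$. It follows that
$$\|\hat\eta-\eta^*\|_n\lesssim\sqrt\rho/\tau^2=\tau^{48}.$$

*Step 4: estimating the discrepancy.* Let $h^\circ,v^\circ$ be the estimates of Algorithm 1 computed at $\eta^*$ in place of $\hat\eta$. The pairs $(h_i^\circ,v_i^\circ)$ are independent and bounded by $\tau^{-7}$.

By A2.2 and A2.3, the two quantities inside the clips have means $h_i+O(\vartheta)$ and $v_i+O(\vartheta)$. Their absolute values are $\lesssim(1+Y_i)/\vartheta$ and $\lesssim(1+Y_i)^2$ respectively. By the third moment bound, clipping changes each mean by $O(\vartheta)$. Hence $Eh_i^\circ=h_i+O(\tau^3)$ and $Ev_i^\circ=v_i+O(\tau^3)$.

We have $\log|\mathcal A|\lesssim s/\tau^2$. Apply Hoeffding's inequality, with a union bound over $\mathcal A\times\Phi$, to the averages in $D$ formed from $(h^\circ,v^\circ)$. All lie within $O(\tau^{-8}\sqrt\rho)$ of their means. They are affine in $(m,q)$, so the bound extends to $\mathcal C$.

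It remains to pass from $\eta^*$ to $\hat\eta$. We have
$$|\hat h_i-h_i^\circ|+|\hat v_i-v_i^\circ|\lesssim\tau^{-1}\vartheta^{-2}(1+Y_i)|\hat\eta_i-\eta_i^*|.$$
If $|\hat\eta_i-\eta_i^*|>1$, this follows from the clipping. Otherwise it follows because $\ell_i$ is $(Y_i+2\Lambda)$-Lipschitz within distance 2 of $\eta_i^*$, and $x\mapsto\min(x^2,\vartheta^{-2})$ is $2/\vartheta$-Lipschitz.

Markov's inequality gives $\|\mathbf 1+Y\|_n\lesssim1/\tau$. By Cauchy–Schwarz and Step 3, the average over $i$ of the last display is $\lesssim\tau^{40}$. Altogether,
$$\sup_{\mathcal C}|\hat D-D|\lesssim\tau^3.$$
Therefore $\Gamma(\hat m,\hat q)\le\Gamma(m^*,q^*)+O(\tau^3)$. With (14), this gives
$$D(\hat m,\hat q)\lesssim\tau,\qquad\|\hat m-m^*\|_n\lesssim\tau.\tag{15}$$

*Step 5: the realised weights.* Given the pilot sample, the $a_i$ are independent and bounded by $\Lambda^2$. Their first two moments are $(\mathbf 1-\mathbf 1_P)\hat m$ and $(\mathbf 1-\mathbf 1_P)\hat q$. Apply Hoeffding's inequality to these draws, uniformly over $\Phi$. Apply it again to the pilot indicators, uniformly over $\mathcal A\times\Phi$ and hence over $\mathcal C\times\Phi$. We obtain
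$$\|(a-t\hat m)h\|_\Phi+\|(a^2-t\hat q)v\|_\Phi\lesssim\sqrt\rho/\tau.$$
Together with (13) and (15), this proves (3) with $\varepsilon=\Lambda^C\tau$.

*Step 6: conclusion.* The weights are positive only outside the pilot sample, and they do not use the losses there. Given $(\beta^*,a)$, the losses with $a_i>0$ therefore still satisfy A2. So Theorem 2 applies for each $(w,t)$.

The density of $t$ is at most $1/r_0$. Hence
$$E\|\tilde\pi-\pi^\circ\|^2\lesssim s\,\tau^{c_0}/r_0=s\,\tau^{c_0/2},$$
which is (4).

In case (ii), Step 2 and (13) give $\|q^*v-\omega\|_{\mathcal I}+\|m^*v-h\|_{\mathcal I}\lesssim\tau$ for every $\beta^*\in\Theta$. Since $q^*\ge(m^*)^2$, the matrix Cauchy–Schwarz inequality gives
$$\mathcal I_\gamma(q^*v)\succeq\mathcal I_\gamma(m^*v)\,\mathcal I_\gamma(v)^{-1}\,\mathcal I_\gamma(m^*v).$$
Change coordinates so that $X_\gamma^\top X_\gamma$ is the identity. Then $\mathcal I_\gamma(h)$ and $\mathcal I_\gamma(v)$ have eigenvalues in $[\Lambda^{-3},\Lambda^3]$. Replacing $q^*v$ by $\omega$ and $m^*v$ by $h$ changes each side by $O(\tau)$ in operator norm. This proves (5).

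If $v=\psi h$, then $\omega-h/\psi=(m^*v-h)/\psi$. So (3) also holds with $h/\psi$ in place of $\omega$, and the same argument gives (4) for that choice. ∎

### A.7 Proof of Corollary 1

The difference of the two sums equals $\langle d(\tilde\pi),\tilde\pi-\gamma^*\rangle$. In the reference model $\pi^\circ=E[\gamma^*\mid z,w,t]$, so $E[\langle d(\pi^\circ),\pi^\circ-\gamma^*\rangle\mid w]=0$.

Under the coupling of Theorem 3, the two inner products differ by at most
$$\|d(\tilde\pi)\|\,\|\tilde\pi-\pi^\circ\|+\|d(\tilde\pi)-d(\pi^\circ)\|\,\|\pi^\circ-\gamma^*\|\le3L\sqrt K\,\|\tilde\pi-\pi^\circ\|.$$
Take expectations and apply Cauchy–Schwarz and (4). ∎
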